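# The Exact Dimension of Convex Calibrated Surrogates for Classification with Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many real outputs a convex surrogate loss needs in order to be calibrated for $n$-class classification with a reject option of cost $\alpha$. For every $n\ge 2$ and every $\alpha\in(0,1)$, the answer is exactly
$$\min\Big\{n-1,\;2\Big\lceil \frac{\alpha}{1-\alpha}\Big\rceil\Big\}.$$
The best published upper bounds known to us are $\lceil\log_2 n\rceil$ for $\alpha\le 1/2$ and $n-1$ otherwise. In particular, for $\alpha\le1/2$ and any $n\ge3$, two outputs are necessary and sufficient. The upper bound parallels the principle that a tree with arbitrarily many leaves fits in the hyperbolic plane, with the cost paid in scale rather than in dimension. The matching lower bound is topological and holds for all convex surrogates and all decoders. The same arguments give the exact dimension for set-valued classification with a size penalty.

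**Keywords:** Convex Calibration Dimension, Abstention, Surrogate Losses, Set-Valued Classification, Hyperbolic Geometry, Tree Embeddings.

**MSC (2020):** 68Q32, 62H30, 52A41, 51M10.

## 1. Introduction

A classifier that may decline to answer is useful whenever a wrong prediction costs more than a referral. In the standard model (Chow, 1970), an error costs $1$ and a rejection costs $\alpha$. Since this loss is hard to optimize, one trains an $\mathbb R^d$-valued predictor with a convex surrogate and decodes its output (Bartlett and Wegkamp, 2008). The surrogate is *calibrated* if this procedure recovers the Bayes decision. The least $d$ admitting a calibrated convex surrogate is the *convex calibration dimension* (Ramaswamy and Agarwal, 2016). It is the smallest output width compatible with consistent convex training.

Without rejection this dimension is $n-1$. Ramaswamy, Tewari and Agarwal (2018) showed that $\lceil\log_2n\rceil$ outputs suffice when $\alpha\le1/2$, and left the case $\alpha>1/2$ open. Their result became a standard test case for dimension lower bounds (Finocchiaro, Frongillo and Waggoner, 2020, 2021), but the bounds obtained there are small constants. Other work lowers the dimension by restricting the label distribution (Nueve et al., 2024), or studies different target losses (Zhang, 2026). To our knowledge, the exact dimension for rejection has remained unknown, even at $\alpha=1/2$.

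The logarithm has a geometric origin. At $\alpha=1/2$ the loss is the path distance on a star whose leaves are the labels and whose centre is "reject". The known surrogate places the leaves at the corners of a cube, which holds only $2^d$ of them. Kratsios, Hong and Sáez de Ocáriz Borde (2023) study a similar bottleneck for neural representations. Trees with more than $2^d$ leaves are distorted in $\mathbb R^d$, whereas every finite tree embeds almost isometrically in a suitably rescaled hyperbolic plane; see also Sarkar (2011).

In this paper, we establish a similar saving in dimension for losses that are convex in the ordinary Euclidean sense. We use a model of the hyperbolic plane in which geodesics are straight, and we send the leaves of the star to its ideal boundary. Every label then owns half-planes disjoint from those of all other labels, and these half-planes are cut out by affine functions. From $m$ coupled copies of this picture we build a convex surrogate on $\mathbb R^{2m}$. Each of its minimizers determines every class probability exceeding $1/(m+1)$. We also prove that no convex surrogate can reject correctly at this threshold with fewer than $\min\{n-1,2m\}$ outputs.

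Several ingredients are classical. We combine the quantile loss (Koenker and Bassett, 1978) with a jointly fitted scale in the manner of Huber (1981). We use the familiar fact that an atom of mass above $1/(m+1)$ covers one of $m$ equally spaced quantiles. A geodesically convex precursor of the case $m=1$ is the conformal barycentre (Douady and Earle, 1986), which degenerates when an atom holds a majority. Topological lower bounds for convex reductions appear in Chornomaz, Moran and Waknine (2025). The coupled surrogate and its analysis are the new contributions.

**Outline.** Section 2 describes the geometry and defines the surrogate. Section 3 defines the target losses and calibration. Section 4 states the lower bound, the upper bound and the resulting formula. All proofs are in Section 5, and Section 6 concludes.

## 2. The Half-Plane Surrogate Model

Fix integers $n\ge2$ and $m\ge1$. The labels are $[n]=\{1,\dots,n\}$, and $\Delta_n$ is the set of distributions on $[n]$. We use the constants
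$$
\theta=\frac1{m+1},\quad Y=(n+1)^2+1,\quad K=n(Y+1),\quad w=\frac1{32m},\quad \rho=\frac w{32},\quad \varepsilon=\frac{w}{12K}.
$$

### 2.1 The Geometry of a Star in the Hyperbolic Plane

For $v=(x,y)\in\mathbb R^2$, let $h(v)=y+x^2$. The region $\{h<0\}$ is projectively equivalent to a disc, so it is a copy of the Beltrami–Klein model of the hyperbolic plane. Its geodesics are straight, and the parabola $\{h=0\}$ consists of ideal points.

We place label $k$ at the ideal point $(k,-k^2)$ and define
$$
g_k^{\pm}(v)=h(v)-(x-k)^2\pm\tfrac14(x-k). \tag{1}
$$
These functions are affine, with gradient $(2k\pm\frac14,\,1)$. Inside the model, $\{g_k^\pm>0\}$ is the hyperbolic half-plane bounded by the geodesic with ideal endpoints at $x=k$ and $x=k\pm\frac14$. These $2n$ half-planes are pairwise disjoint. The Euclidean plane, by contrast, contains at most two disjoint half-planes.

The separation between labels persists slightly beyond the parabola. Since $t^2-|t|/4\ge1/8$ for $|t|\ge1/2$,
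$$
h(v)\le\tfrac18\ \text{ and }\ |x-k|\ge\tfrac12\quad\Longrightarrow\quad g_k^{\pm}(v)\le0. \tag{2}
$$

Let $\varphi:\mathbb R\to[0,\infty)$ be the convex, nondecreasing $C^1$ function that vanishes on $(-\infty,0]$ and has $\varphi'(s)=\min\{s/\rho,1\}$ for $s>0$. For each label $j$, put
$$
F_j^{\pm}=\sum_{k\ne j}\varphi\circ g_k^{\pm},\qquad W=\varphi\circ h .
$$
Thus label $j$ penalizes entry into the half-planes of the other labels, and $W$ penalizes leaving the model. All these functions are convex and $C^1$.

We work on the rectangle $\mathcal B=[0,n+1]\times[-Y,1]$. There $h\le Y$ and $g_k^\pm\le h+1/64$, so
$$
|y|\le K,\qquad 0\le F_j^\pm\le K,\qquad |\partial_xf|\le K\,\partial_yf\quad\text{for } f\in\{F_j^+,F_j^-,W\}. \tag{3}
$$

### 2.2 The Surrogate

A prediction is a tuple $u=(v_1,\dots,v_m)\in\mathcal B^m$, where $v_i=(x_i,y_i)$. Informally, the abscissae $x_i$ cut the labels into $m+1$ *bins*, and a label close to a cut may be split between bins.

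A splitting is a probability vector $q=(q_0,\dots,q_m)$. We write $Q_i=q_0+\dots+q_{i-1}$ for the fraction lying to the left of cut $i$, so that $Q_0=0$ and $Q_{m+1}=1$.

**Definition 2.1 (Half-Plane Surrogate).** For $j\in[n]$, let
$$
\begin{aligned}
\Phi_j(u,q)=\sum_{i=1}^m\Big[&(Q_i-i\theta)(x_i-j)+(w-\varepsilon y_i)\,Q_i(1-Q_i)\\
&+\varepsilon\,q_{i-1}F_j^+(v_i)+\varepsilon\,q_iF_j^-(v_i)+\varepsilon W(v_i)\Big].
\end{aligned}
$$
The *half-plane surrogate of order $m$* is
$$\psi_j(u)=C_0+\max_q\Phi_j(u,q),\qquad u\in\mathcal B^m,$$
where the constant $C_0$ makes every $\psi_j$ nonnegative.

Each $\Phi_j(\cdot,q)$ is convex, and hence so is $\psi_j$. On a neighbourhood of $\mathcal B^m$ we have $w-\varepsilon y_i>0$, so $\Phi_j(u,\cdot)$ is strictly concave. Its maximizer $q^j=q^j(u)$ is therefore unique and continuous in $u$. We denote its partial sums by $Q_i^j$. By Danskin's theorem (Danskin, 1967), $\psi_j$ is differentiable and
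$$
\nabla\psi_j(u)=\nabla_u\Phi_j(u,q^j(u)). \tag{4}
$$

The first term of $\Phi_j$ yields the usual quantile loss. The second lets a split label push $v_i$ toward the ideal boundary. Through the remaining terms, the other labels in the two adjacent bins resist that push. The balance of these forces will reveal the probability of the split label.

## 3. Learning with a Reject Option

### 3.1 The Target Losses

A target loss assigns a cost $\ell(r,j)$ to each report $r$ in a finite set and each label $j$. Let $\operatorname{Opt}(p)$ be the set of reports minimizing $\sum_jp_j\ell(r,j)$. We consider two losses governed by a threshold $\lambda\in(0,1)$.

The *rejection loss* $\ell^{\mathrm{rej}}_\lambda$ has reports $[n]\cup\{\bot\}$. Reporting $k$ costs $\mathbf 1[k\ne j]$, and reporting $\bot$ costs $\alpha=1-\lambda$. Hence
$$
k\in\operatorname{Opt}(p)\iff p_k=\max_jp_j\ge\lambda,\qquad
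\bot\in\operatorname{Opt}(p)\iff\max_jp_j\le\lambda. \tag{5}
$$

The *set-valued loss* $\ell^{\mathrm{set}}_\lambda$ has reports $S\subseteq[n]$, with cost $\mathbf 1[j\notin S]+\lambda|S|$. Hence
$$
S\in\operatorname{Opt}(p)\iff\{k:p_k>\lambda\}\subseteq S\subseteq\{k:p_k\ge\lambda\}. \tag{6}
$$

We write $m_\lambda=\lceil1/\lambda\rceil-1$. It is the positive integer satisfying $1/(m_\lambda+1)\le\lambda<1/m_\lambda$.

### 3.2 Calibration and Dimension

A *$d$-dimensional convex surrogate* consists of a nonempty convex set $\mathcal C\subseteq\mathbb R^d$ and convex functions $\psi_1,\dots,\psi_n:\mathcal C\to[0,\infty)$. Its risk under $p$ is $p\cdot\psi(u)=\sum_jp_j\psi_j(u)$.

Following Ramaswamy and Agarwal (2016), the surrogate is *calibrated* for $\ell$ if there is a map $\operatorname{pred}$ from $\mathcal C$ to the reports such that
$$
\inf_{u:\ \operatorname{pred}(u)\notin\operatorname{Opt}(p)}p\cdot\psi(u)\;>\;\inf_{u\in\mathcal C}p\cdot\psi(u)\qquad\text{for every }p\in\Delta_n. \tag{7}
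$$
The least $d$ for which such a surrogate exists is denoted by $\operatorname{CCdim}(\ell)$.

Condition (7) requires near-minimizers, as well as exact minimizers, to be decoded correctly. This is most delicate at $\lambda=1/(m+1)$, where a label that must be reported can cover a quantile by an arbitrarily small margin.

## 4. Calibration Results

### 4.1 Lower-Bounds on the Dimension of Any Convex Surrogate

Our first result assumes neither smoothness nor the existence of minimizers, and it allows any decoder.

**Theorem 4.1 (Lower-Bounds on the Convex Calibration Dimension).** *Let $n\ge2$ and $\lambda\in(0,1)$. Every convex surrogate that is calibrated for $\ell^{\mathrm{rej}}_\lambda$, or for $\ell^{\mathrm{set}}_\lambda$, has dimension at least $\min\{n-1,2m_\lambda\}$.*

### 4.2 Upper-Bounds from the Half-Plane Surrogate

Our main result attains this bound. A single surrogate serves both losses and all thresholds from $1/(m+1)$ upward.

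**Theorem 4.2 (The Half-Plane Surrogate Is Calibrated).** *Let $n\ge2$ and $m\ge1$. The half-plane surrogate of order $m$ is convex, continuously differentiable and $2m$-dimensional. It is calibrated for $\ell^{\mathrm{rej}}_\lambda$ and for $\ell^{\mathrm{set}}_\lambda$ whenever $1/(m+1)\le\lambda<1$.*

**Corollary 4.3 (The Exact Dimension).** *For all $n\ge2$ and $\alpha\in(0,1)$,*
$$
\operatorname{CCdim}(\ell^{\mathrm{rej}}_{1-\alpha})=\operatorname{CCdim}(\ell^{\mathrm{set}}_{1-\alpha})=\min\Big\{n-1,\;2\Big\lceil\frac{\alpha}{1-\alpha}\Big\rceil\Big\}.
$$

| Rejection cost | Earlier upper bound | Exact dimension |
|---|---|---|
| $0<\alpha\le\frac12$ | $\lceil\log_2n\rceil$ | $\min\{n-1,2\}$ |
| $\frac12<\alpha\le\frac23$ | $n-1$ | $\min\{n-1,4\}$ |
| $\frac{m-1}m<\alpha\le\frac m{m+1}$, $m\ge3$ | $n-1$ | $\min\{n-1,2m\}$ |

*Table 1: Convex calibration dimension of the rejection loss. The earlier bounds are from Ramaswamy et al. (2018) and Ramaswamy and Agarwal (2016).*

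**Remark 4.4 (The Cost in Scale).** The number of labels enters our surrogate through its domain and through $\varepsilon=\Theta(1/(mn^3))$, much as the curvature absorbs the cost of a hyperbolic tree embedding. Some such dependence is unavoidable.

Suppose that $\mathcal C\subset\mathbb R^d$ has diameter $1$, that each $\psi_k$ is $1$-Lipschitz, and that $\psi_k(u)\le\inf\psi_k+\gamma$ implies $\operatorname{pred}(u)=k$. Choose a $\gamma/2$-minimizer of each $\psi_k$. These $n$ points are more than $\gamma/2$ apart, so comparing volumes gives $n\le(1+4/\gamma)^d$.

## 5. Theoretical analysis

We first prove the lower bound. We then derive Theorem 4.2 from three lemmata, whose proofs are given in Section 5.3.

### 5.1 Proof of the Lower-Bound – Theorem 4.1

We use the topological Radon theorem (Bajmóczy and Bárány, 1979): for every continuous map from a $(d+1)$-dimensional simplex to $\mathbb R^d$, two points in disjoint faces have the same image.

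*Proof of Theorem 4.1.* Put $m=m_\lambda$. Suppose that a calibrated convex surrogate has dimension $d<\min\{n-1,2m\}$, so that $d+2\le\min\{n,2m+1\}$.

Choose nonempty compact convex sets $\mathcal C_1\subseteq\mathcal C_2\subseteq\cdots$ whose union is the relative interior of $\mathcal C$. Each $\psi_j$ is continuous there. By strict convexity and compactness,
$$
U_s(p)=\operatorname*{argmin}_{u\in\mathcal C_s}\big(p\cdot\psi(u)+\|u\|^2/s\big)
$$
is unique and continuous in $p$.

Apply the Radon theorem to $U_s$ on the distributions supported on $[d+2]$. It gives $p^s$ and $\tilde p^s$, with disjoint supports, such that $U_s(p^s)=U_s(\tilde p^s)=:u_s$. We may assume that $p^s$ has at most $m$ labels in its support. Pass to a subsequence along which both supports and the report $r=\operatorname{pred}(u_s)$ are constant, $p^s\to p$, and $\tilde p^s\to\tilde p$.

For each $u$ in the relative interior and all large $s$,
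$$p^s\cdot\psi(u_s)\le p^s\cdot\psi(u)+\|u\|^2/s.$$
A finite convex function on $\mathcal C$ has the same infimum on the relative interior as on $\mathcal C$. Therefore $\limsup_s p^s\cdot\psi(u_s)\le\inf_{\mathcal C}p\cdot\psi$. Since $\psi\ge0$,
$$
p\cdot\psi(u_s)\le\Big(\max_{j:\,p_j>0}\frac{p_j}{p_j^s}\Big)\,p^s\cdot\psi(u_s),
$$
and the factor in parentheses tends to $1$. Thus $(u_s)$ is a minimizing sequence for $p$, and by the same argument for $\tilde p$. Condition (7) now gives $r\in\operatorname{Opt}(p)\cap\operatorname{Opt}(\tilde p)$.

Some label $k$ has $p_k\ge1/m>\lambda$, and $\tilde p_k=0$. For the set-valued loss, (6) then requires both $k\in r$ and $k\notin r$. For the rejection loss, (5) forces $r$ to be a label in the support of $p$. That label has probability zero under $\tilde p$, so it is not optimal there. Both cases are contradictory. ∎

### 5.2 Proof of Theorem 4.2

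From now on $\psi$ is the half-plane surrogate, and $\Gamma(p)$ is the nonempty set of minimizers of $p\cdot\psi$ on $\mathcal B^m$. For a pair $(p,u)$, define
$$
M_c=\sum_jp_jq_c^j,\qquad P_i=\sum_jp_jQ_i^j(1-Q_i^j),\qquad E_i=\sum_{c<i}M_c-i\theta,
$$
for $0\le c\le m$ and $0\le i\le m+1$. Here $M_c$ is the mass of bin $c$. Both $P_i$ and $E_i$ vanish at $i=0$ and $i=m+1$, and
$$
M_c=\theta+E_{c+1}-E_c. \tag{8}
$$

The *visibility* of label $k$ is the continuous function $\nu_k=\max_{1\le i\le m}\nu_{i,k}$, where
$$
\nu_{i,k}(u)=Q_i^k(1-Q_i^k)+q_{i-1}^k\,\varphi'(g_k^+(v_i))+q_i^k\,\varphi'(g_k^-(v_i)).
$$
It depends on $u$ alone.

**Step 1 – Describing the Minimizers.** The disjointness of the half-planes implies that each cut singles out at most one label.

**Lemma 5.1 (Equilibrium Equations).** *Let $u\in\Gamma(p)$ and $1\le i\le m$. Let $k=k_i$ be the label nearest to $x_i$, taking the smaller one in a tie.*

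*(i) For every label $j$, $Q_i^j>0$ implies $x_i\ge j-\frac18$, and $Q_i^j<1$ implies $x_i\le j+\frac18$.*

*(ii) For every $j\ne k$, we have $\nu_{i,j}(u)=0$.*

*(iii) Put $a_i^\pm=\varphi'(g_k^\pm(v_i))$ and*
$$A_i^+=a_i^+(M_{i-1}-p_kq_{i-1}^k),\qquad A_i^-=a_i^-(M_i-p_kq_i^k).$$
*Then $|E_i|\le\varepsilon KP_i$, and*
$$
A_i^++A_i^-+\varphi'(h(v_i))=p_kQ_i^k(1-Q_i^k)=P_i, \tag{9}
$$
$$
E_i=-\varepsilon\Big[(2k+\tfrac14)A_i^++(2k-\tfrac14)A_i^-+2x_i\varphi'(h(v_i))\Big]. \tag{10}
$$

**Step 2 – Reading Heavy Probabilities from a Minimizer.**

**Lemma 5.2 (Visible Labels Are Identified).** *If $u\in\Gamma(p)\cap\Gamma(p')$ and $\nu_k(u)>0$, then $p_k=p'_k$.*

**Lemma 5.3 (Heavy Labels Are Uniformly Visible).** *If $u\in\Gamma(p)$ and $p_k>\theta$, then $\nu_k(u)\ge3/32$.*

The bound in Lemma 5.3 does not deteriorate as $p_k$ decreases to $\theta$. This is what allows the endpoint $\lambda=\theta$ in Theorem 4.2.

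**Step 3 – Constructing the Decoder.**

*Proof of Theorem 4.2.* Convexity and continuous differentiability were shown in Section 2.2. Fix $\lambda\ge\theta$ and one of the two target losses. Lemmata 5.2 and 5.3 give
$$
u\in\Gamma(p)\cap\Gamma(p')\ \text{ and }\ p'_j>\theta\quad\Longrightarrow\quad p_j=p'_j. \tag{11}
$$

Let $N(r)$ be the set of labels named by the report $r$. That is, $N(k)=\{k\}$, $N(\bot)=\emptyset$ and $N(S)=S$. Define
$$
Z_r=\big\{u:\ \nu_k(u)\ge\tfrac3{32}\text{ for all }k\in N(r),\text{ and }u\in\Gamma(p)\text{ for some }p\text{ with }r\in\operatorname{Opt}(p)\big\}.
$$
Each $Z_r$ is the projection of a closed subset of $\Delta_n\times\mathcal B^m$, so it is compact.

These sets cover all minimizers. Indeed, by (5) and (6), every $p$ has an optimal report $r$ that names only labels with $p_k>\lambda$. Lemma 5.3 then gives $\Gamma(p)\subseteq Z_r$.

We claim that
$$
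u\in Z_r\cap\Gamma(p')\quad\Longrightarrow\quad r\in\operatorname{Opt}(p'). \tag{12}
$$
Let $p$ witness that $u\in Z_r$. By Lemma 5.2, $p'_k=p_k\ge\lambda$ for every $k\in N(r)$. There are two cases.

- Suppose that $r=\bot$ or that $r$ is a set. If some $j\notin N(r)$ had $p'_j>\lambda$, then (11) would give $p_j>\lambda$. This contradicts $r\in\operatorname{Opt}(p)$.
- Suppose that $r$ is a label $k$. If some $j$ had $p'_j>p'_k\ge\theta$, then (11) would give $p_j>p_k$. This also contradicts $r\in\operatorname{Opt}(p)$.

In view of (5) and (6), this proves (12).

Let $\operatorname{pred}(u)$ be a report $r$ for which $Z_r$ is nonempty and nearest to $u$, with ties broken in a fixed order. Suppose that (7) fails for some $p$. By compactness, there is a minimizing sequence $u_s\to u\in\Gamma(p)$ with a constant report $\operatorname{pred}(u_s)=r\notin\operatorname{Opt}(p)$. Since $u$ lies in one of the sets $Z_{r'}$,
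$$\operatorname{dist}(u_s,Z_r)\le\|u_s-u\|\to0.$$
Hence $u\in Z_r$, which contradicts (12). ∎

*Proof of Corollary 4.3.* With $\lambda=1-\alpha$, we have $m_\lambda=\lceil\alpha/(1-\alpha)\rceil$. Theorem 4.1 gives the lower bound, and Theorem 4.2 gives the upper bound $2m_\lambda$. Finally, every loss with $n$ labels and finitely many reports has convex calibration dimension at most $n-1$ (Ramaswamy and Agarwal, 2016). ∎

### 5.3 Details on the Proof of the Upper-Bound

#### Proof of Lemma 5.1

**Overview:** *We record the optimality conditions for the splittings and show that the gradient of the risk vanishes at $u$. We then order the cuts and apply (2).*

*Step 1 – Optimality of the Splittings.* Moving mass from bin $i-1$ to bin $i$ lowers $Q_i$ and changes no other partial sum. By (3), the terms involving $F_j^\pm$ give each $q_c$ a coefficient in $[0,2\varepsilon K]$, and $|\varepsilon y_i|\le\varepsilon K$. The derivative of $\Phi_j$ along this move is therefore
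$$
-(x_i-j)+w(2Q_i^j-1)+e,\qquad |e|\le3\varepsilon K=w/4.
$$
The move is feasible when $q_{i-1}^j>0$, and its reverse is feasible when $q_i^j>0$. Since $q^j$ is a maximizer,
$$
q_{i-1}^j>0\ \Longrightarrow\ x_i-j\ge w(2Q_i^j-1)-\tfrac w4\ge-2w, \tag{13}
$$
$$
q_i^j>0\ \Longrightarrow\ x_i-j\le w(2Q_i^j-1)+\tfrac w4\le2w. \tag{14}
$$

*Step 2 – The Gradient Vanishes.* Let
$$
R_i=\sum_jp_j\big[q_{i-1}^j\partial_yF_j^+(v_i)+q_i^j\partial_yF_j^-(v_i)\big]+\partial_yW(v_i),
$$
and define $T_i$ in the same way with $\partial_x$ in place of $\partial_y$. By (3) and (4), $|T_i|\le KR_i$ and
$$
\partial_{y_i}(p\cdot\psi)=\varepsilon(R_i-P_i),\qquad\partial_{x_i}(p\cdot\psi)=E_i+\varepsilon T_i.
$$

If $y_i=1$, then $h(v_i)\ge1$ and $R_i\ge1>\frac14\ge P_i$. Lowering $y_i$ would reduce the risk, so this case does not occur. If $y_i=-Y$, then $h(v_i)\le-1$ and $R_i=0$. Optimality at this boundary requires $R_i\ge P_i$, so $P_i=0$. In every case, therefore,
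$$
R_i=P_i\le\tfrac14,\qquad|T_i|\le KP_i\le K/4. \tag{15}
$$

It follows that $E_i\le\varepsilon K/4$ when $x_i>0$, and $E_i\ge-\varepsilon K/4$ when $x_i<n+1$. Suppose that $x_i=0$ for some $i$, and take the least such $i$. Then (13) gives $M_{i-1}=0$, whereas (8) gives $M_{i-1}\ge\theta-\varepsilon K/2>0$. Similarly, at the greatest $i$ with $x_i=n+1$, (14) gives $M_i=0$, whereas (8) gives $M_i\ge\theta-\varepsilon K/2>0$.

Thus every $x_i$ is interior, and $E_i=-\varepsilon T_i$. In particular, $|E_i|\le\varepsilon KP_i$, and $M_c>0$ for all $c$.

*Step 3 – Ordering the Cuts.* For $1\le c<m$, some label $j$ has $q_c^j>0$. By (13) and (14),
$$x_c\le j+2w\le x_{c+1}+4w.$$
If $Q_i^j>0$, then $q_c^j>0$ for some $c<i$. Hence
$$x_i\ge x_{c+1}-4(m-1)w\ge j-4mw=j-\tfrac18.$$
If $Q_i^j<1$, then $q_c^j>0$ for some $c\ge i$. Hence $x_i\le x_c+4(m-1)w\le j+\frac18$. This proves (i).

*Step 4 – One Label per Cut.* Every $j\ne k$ has $|x_i-j|\ge\frac12$, so (i) gives $Q_i^j\in\{0,1\}$. By (15), $\varphi'(h(v_i))\le\frac14$, and so $h(v_i)\le\rho/4\le\frac18$. Property (2) then gives $\varphi'(g_j^\pm(v_i))=0$ for all $j\ne k$. This proves (ii), and it shows that
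$$
\nabla F_j^\pm(v_i)=\mathbf 1[j\ne k]\;a_i^\pm\,(2k\pm\tfrac14,\,1).
$$
Substituting into $R_i=P_i$ and $E_i=-\varepsilon T_i$ yields (9) and (10). ∎

#### Proof of Lemma 5.2

**Overview:** *We subtract the equilibrium equations for the two distributions. A contraction estimate shows that their bin masses agree, and (9) then determines $p_k$.*

Write $\delta X$ for the value of a quantity $X$ at $(p',u)$ minus its value at $(p,u)$, and put $D=\max_c|\delta M_c|$. The splittings, the labels $k_i$ and the numbers $a_i^\pm\in[0,1]$ depend on $u$ only.

Fix $i$ and write $j=k_i$. Subtracting the two instances of (9) and collecting the terms in $\delta p_j$ gives
$$
\nu_{i,j}(u)\,\delta p_j=a_i^+\,\delta M_{i-1}+a_i^-\,\delta M_i. \tag{16}
$$
The right side is at most $2D$ in absolute value. Consequently,
$$
|\delta A_i^+|+|\delta A_i^-|\le2D+\nu_{i,j}(u)\,|\delta p_j|\le4D.
$$
By (10), $|\delta E_i|\le4\varepsilon KD$ for every $i$. Equation (8) then gives $D\le8\varepsilon KD$. Since $8\varepsilon K<1$, we conclude that $D=0$.

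Now choose $i$ with $\nu_{i,k}(u)>0$. Lemma 5.1(ii) gives $k=k_i$, and (16) gives $\delta p_k=0$. ∎

#### Proof of Lemma 5.3

**Overview:** *A label that is substantially split is visible by definition. Otherwise it lies mostly in one bin, which it must overflow. The overflow pushes an adjacent cut into one of the label's own half-planes.*

If some $Q_i^k$ lies in $[\frac14,\frac34]$, then $\nu_k(u)\ge3/16$ and we are done. Otherwise there is a bin $c$ with
$$
Q_c^k<\tfrac14,\qquad Q_{c+1}^k>\tfrac34,\qquad q_c^k>\tfrac12.
$$
Put
$$
\mu_-=p_kQ_c^k,\qquad \mu_+=p_k(1-Q_{c+1}^k),\qquad \mu=\mu_-+\mu_+,\qquad \sigma=\sum_{j\ne k}p_jq_c^j.
$$
Thus $\mu$ is the mass of label $k$ outside bin $c$, and $\sigma$ is the mass of the other labels inside it.

*Step 1 – The Overflow Is Comparable to the Competing Mass.* We first show that
$$
P_c+P_{c+1}\le\mu+\sigma. \tag{17}
$$
Label $k$ contributes at most $\mu$ to the left side.

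Every $j<k$ has $Q_{c+1}^j=1$. This is trivial if $c=m$. Otherwise Lemma 5.1(i) gives $x_{c+1}\ge k-\frac18>j+\frac18$, and a second application gives the claim. The contribution of $j$ is therefore $p_jQ_c^j(1-Q_c^j)\le p_jq_c^j$.

Likewise, every $j>k$ has $Q_c^j=0$ and contributes at most $p_jQ_{c+1}^j=p_jq_c^j$. This proves (17).

Combining (8), (17) and $|E_i|\le\varepsilon KP_i$, and using $\varepsilon K\le\frac13$, we obtain
$$
p_k-\mu+\sigma=M_c\le\theta+\tfrac13(\mu+\sigma).
$$
Since $p_k>\theta$, it follows that $\sigma<2\mu$. In particular, $\mu>0$.

*Step 2 – Overflow to the Right.* Suppose that $\mu_+\ge\mu/2$. Then $i=c+1\le m$ and $\frac34<Q_i^k<1$. By Lemma 5.1(i) and (13), we have $k=k_i$, and $t=x_i-k$ satisfies $w/4\le t\le1/8$. Moreover,
$$
P_i\ge\tfrac34\mu_+\ge\tfrac38\mu>\tfrac3{16}\sigma,\qquad A_i^+=a_i^+\sigma.
$$

If $h(v_i)\le0$, then (1) gives $g_k^-(v_i)<0$. Equation (9) reduces to $a_i^+\sigma=P_i$, so $a_i^+>3/16$.

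If $h(v_i)>0$, then (1) gives
$$g_k^+(v_i)>t(\tfrac14-t)\ge w/32=\rho,$$
so $a_i^+=1$.

In both cases, $\nu_{i,k}(u)\ge q_c^k\,a_i^+\ge3/32$.

*Step 3 – Overflow to the Left.* Otherwise $\mu_->\mu/2$. Then $i=c\ge1$ and $0<Q_i^k<\frac14$. By Lemma 5.1(i) and (14), we have $k=k_i$, and $t=k-x_i$ satisfies $w/4\le t\le1/8$. As before, $P_i\ge\frac34\mu_->\frac3{16}\sigma$, and now $A_i^-=a_i^-\sigma$.

If $h(v_i)\le0$, then $g_k^+(v_i)<0$, and (9) gives $a_i^->3/16$. If $h(v_i)>0$, then $g_k^-(v_i)>t(\frac14-t)\ge\rho$, so $a_i^-=1$. In both cases, $\nu_{i,k}(u)\ge q_c^k\,a_i^-\ge3/32$. ∎

## 6. Conclusion

We have determined the convex calibration dimension of classification with rejection, and of size-penalized set-valued classification, for every number of labels and every cost in $(0,1)$. Up to the trivial cap of $n-1$, it is twice the largest number of labels whose probabilities can simultaneously exceed the decision threshold. The hyperbolic plane supplies the room needed to attain this value, since it gives each label its own half-planes without any increase in dimension.

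Our results concern calibration only. We have not derived a regret-transfer rate, and Remark 4.4 shows that its normalized constants must deteriorate with $n$ in fixed dimension. We also leave open the exact dimension for the path-distance loss on trees deeper than a star.
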